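# How Much Should One Randomize? The Power of Exact Tests with Gaussian Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricting the randomization of an experiment can increase precision, but it leaves a randomization test with fewer assignments to compare. We study this trade-off over all designs and all exact tests of no effect. Power is computed under a constant effect and Gaussian outcomes with a given, arbitrary covariance matrix. At any fixed level and standardized effect size, the power a design loses is within constant factors of an explicit convex criterion. When the minimum of that criterion tends to zero, it is asymptotically the smallest attainable loss, and its minimizer attains it. Three consequences for 5%-level tests follow as the number of units $n$ grows. If outcomes are correlated only within pairs, with a common nonnegative correlation, pairing is optimal exactly when that correlation is asymptotically at least $3.84/n$. If outcomes depend smoothly on a scalar covariate, strata of four beat pairs. If outcomes follow a positively correlated first-order autoregression, every balanced stratified design loses a fixed share of the sample, while the best design loses of the order of $\sqrt n$ units.

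---

De Chaisemartin and Ramirez-Cuellar (2024) show that paired experiments with large clusters call for pair-clustered standard errors. In their simulations, the resulting $t$-test becomes less reliable below about 20 pairs. This leads them to conjecture that coarser strata may be preferable in small experiments, even though a paired design minimizes mean-squared error among stratified designs (Bai, 2022). They also point out that power comparisons are only fair between tests that control their error rate.

These two remarks lead to a general question. Suppose that every design is analyzed with an *exact* test, one whose error rate is at most 5% whenever the treatment has no effect, whatever the outcomes and the number of units. Which design and which test have the most power? Mean-squared error cannot tell us. Among all designs, it is minimized by a deterministic assignment (Kasy, 2016), and with a deterministic assignment no exact test has power above its level.

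We answer this question when power is computed under a constant effect and Gaussian outcomes with a given covariance matrix. That matrix is unrestricted, so it may reflect unequal cluster sizes, baseline covariates, or spatial correlation. The model serves only to compute power, and the tests remain exact if it is wrong.

Our benchmark is the best deterministic assignment, analyzed with the model-based $z$-test, which is not exact. The *loss* of a design is the fraction of its information that the benchmark could discard and still match the design's best exact test. We show that the loss is governed by
$$\ell=E[D]+E[k(q)].$$
Here $D$ is the fraction of information given up by the assignment drawn, $q$ is the correlation between the test statistics attached to two independent draws from the design, and $k$ is an explicit function. At the 5% level, $k(q)$ lies between $1.92q^2$ and $3.48q^2$. In every experiment and for every design, the loss is within constant factors of $\ell$, and these factors depend only on the level and the standardized effect size. When the minimum of $\ell$ tends to zero, it is asymptotically the smallest loss attainable by any design and exact test. No central limit theorem for the design is assumed.

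To see where the second term comes from, fix the outcomes and re-randomize. The $z$-test then has an error rate that depends on the outcomes, and that is 5% only on average. An exact test has to raise the critical value for some outcomes, and can lower it for others. The effects of these corrections on power cancel to first order. What remains is proportional to the variance of the $z$-test's error rate, and that variance is a multiple of $E[k(q)]$.

We then solve the design problem in three models, as the number of units $n$ grows. The numbers below are for 5%-level tests.

- With a common correlation $\rho\ge0$ within pairs and none across pairs, pairing is optimal among all designs exactly when the limit of $n\rho$ is at least 3.84. No design saves more than 1.92 units relative to pairing.
- When outcomes depend smoothly on a scalar covariate, pairs lose 3.84 units, strata of four lose 2.56, and the smallest possible loss is 1.92.
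- When outcomes follow a positively correlated first-order autoregression, all balanced stratified designs lose a fixed share of the sample. It is optimal to alternate treatment and control within randomly placed blocks whose length is of order $\sqrt n$.

### Related literature

Martin et al. (1993) and Imai, King and Nall (2009) compare the power of paired and unpaired $t$-tests. Athey and Imbens (2017), Fogarty (2018) and Bai et al. (2025) discuss how small strata affect variance estimation. Hodges and Lehmann (1970) introduced the measurement of power losses in numbers of observations. Albers, Bickel and van Zwet (1976) and Bickel and van Zwet (1978) expanded the power of one- and two-sample permutation tests. With independent outcomes, our constants for pairs and for complete randomization are essentially theirs. The new elements here are an expansion that covers arbitrary designs and covariance matrices, and a matching bound over all designs and exact tests.

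The closest paper is Krieger et al. (2020). They find, in a Gaussian model, that the power of a randomization test depends on covariate balance, on the number of assignments, and on the correlations between assignments. Nordin and Schultzberg (2022) use those correlations as a design diagnostic. Koning and Hemerik (2024) and Kim and Kim (2026) study how the choice of permutations affects power. Banerjee et al. (2020), Kallus (2021) and Harshaw et al. (2024) trade balance against randomness through a preference, a constraint, or a tuning parameter. In our criterion, the rate of exchange between the two is derived from power.

Some of our tools are borrowed. Most powerful permutation tests go back to Lehmann and Stein (1949), and the use of two independent draws to Hoeffding (1952). The linear program behind Lemma 1, and its dual, appear in channel coding (Matthews, 2012; Polyanskiy, 2013).

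Section I contains the general results, Section II the applications, and Section III an extension and the limits of the analysis. Section IV concludes. All proofs are in the Appendix.

## I. Theoretical Results

### A. Setup

There are $n$ randomization units, such as villages, and $N$ observations, such as villagers. The $N\times n$ matrix $C$ records the unit to which each observation belongs. Let $W\in\{0,1\}^n$ be the vector of treatments, and call $s=2W-\mathbf 1$ the assignment. A *design* is any probability distribution $\pi$ on $\{-1,1\}^n$. We write $E_\pi$ for an expectation over one or two independent draws $s,s'$ from $\pi$. A *balanced stratified design* has strata of even sizes, and independently treats a uniformly chosen half of each.

A test rejects with probability $\phi(s,Y)$, where $Y\in\mathbb R^N$ is the vector of observed outcomes. Fix $\alpha\in(0,1)$. The test is *exact* if
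$$E_\pi[\phi(s,y)]\le\alpha\quad\text{for every }y\in\mathbb R^N.$$
Power is computed under the following model.

**Assumption 1 (Model for power calculations).**

1. $Y=y+\tau CW$, where $y\sim\mathcal N(X\gamma,\Omega)$ is independent of $W$.
2. $\Omega$ is a given positive definite matrix, $X$ is a given matrix of controls that includes the constant, and $\gamma$ is unrestricted.
3. $Cs$ is outside the column space of $X$ for some assignment $s$.

The *power* of a test at effect size $|\tau|>0$ is the infimum of its rejection probability over $\gamma$ and the sign of $\tau$. Let $\beta(\pi)$ be the supremum of the power over exact tests.

Let $R$ be a matrix with $N-\operatorname{rank}(X)$ rows such that $RX=0$ and $R\Omega R^\top=I$. Define
$$Q=C^\top R^\top RC,\qquad \mathcal I(s)=s^\top Qs,\qquad \mathcal I^*=\max_s\mathcal I(s),\qquad D(s)=1-\frac{\mathcal I(s)}{\mathcal I^*}.$$
Given $s$, the generalized least squares (GLS) estimator of $\tau$ has variance $4/\mathcal I(s)$, so $\mathcal I(s)$ measures information. Let $e_s=RCs/\sqrt{\mathcal I(s)}$, with $e_s$ an arbitrary unit vector if $\mathcal I(s)=0$. The GLS $z$-statistic is $T_s=e_s^\top RY$. Under the model with no effect, the correlation of $T_s$ and $T_{s'}$ is
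$$q=q(s,s')=e_s^\top e_{s'}.$$

For the observed $Y$, let $F(t)=\pi\{s:|T_s|>t\}$ and $\hat t=\inf\{t\ge0:F(t)\le\alpha\}$. The *randomization test* $\phi^R$ rejects if $|T_s|>\hat t$ and accepts if $|T_s|<\hat t$. At ties, it rejects with the probability that makes $E_\pi[\phi^R]=\alpha$. This test is exact, and it depends neither on $\tau$ nor on the scale of $\Omega$.

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let
$$z=\Phi^{-1}(1-\alpha/2),\qquad \Psi(m)=\Phi(m-z)+\Phi(-m-z),$$
$$\mu=\frac{|\tau|}{2}\sqrt{\mathcal I^*},\qquad \mu_s=\mu\sqrt{1-D(s)}.$$
Thus $\mu$ is the standardized effect size, and $\Psi(\mu)$ is the power of the $z$-test at the best deterministic assignment.

**Lemma 1.** *Suppose Assumption 1 holds.*

1. *$\beta(\pi)$ is concave in $\pi$.*
2. *For every $m>0$, $\beta(\pi)\le\Psi(m)+\pi(\mu_s>m)$. Moreover, $\alpha\le\beta(\pi)\le\Psi(\mu)$.*

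*Proof.* See Appendix A.

Point 1 explains why designing for tests differs from designing for estimation. A balanced stratified design is a mixture of paired designs. Mean-squared error is linear in the design, so one of those pairings does at least as well as the mixture. Power is concave, so the mixture may beat all of them.

By Point 2, there is a unique $\lambda(\pi)\in[0,1]$ such that
$$\beta(\pi)=\Psi\Big(\mu\sqrt{1-\lambda(\pi)}\Big).$$
We call $\lambda(\pi)$ the *loss* of the design, and let $\lambda^*=\inf_\pi\lambda(\pi)$. The loss of a particular test is defined in the same way from its power. When information is proportional to $n$, $n\lambda(\pi)$ is the number of units lost.

### B. The Loss of a Design

Let $H_j$ be the probabilists' Hermite polynomials, and define
$$k(q)=\sum_{j=2,4,\dots}\frac{H_{j-1}(z)^2}{j!}q^j=\frac{z^2}{2}q^2+\frac{(z^3-3z)^2}{24}q^4+\cdots$$
By Mehler's formula, $4\varphi(z)^2k(q)$ is the covariance between the rejection indicators of two $z$-tests whose statistics have correlation $q$. Hence $k(1)=\alpha(1-\alpha)/(4\varphi(z)^2)$. Because the coefficients of $k$ are nonnegative,
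$$\frac{z^2}{2}q^2\le k(q)\le\min\Big\{k(1)q^2,\ \frac{z^2}{2}q^2+k(1)q^4\Big\}.\tag{1}$$
Our criterion is
$$\ell(\pi)=E_\pi[D(s)]+E_\pi[k(q(s,s'))],\qquad \ell^*=\min_\pi\ell(\pi).$$
It is strictly positive, since two draws coincide with positive probability.

Limits below are taken along an arbitrary sequence of experiments and designs, with $\alpha$ and $\mu$ fixed. Everything else may vary along the sequence.

**Theorem 1 (Power of exact tests over all designs).** *Suppose Assumption 1 holds.*

1. *There are constants $0<K_1\le K_2<\infty$, depending only on $\alpha$ and $\mu$, such that in every experiment and for every design,*
$$K_1\ell(\pi)\le\lambda(\pi)\le K_2\ell(\pi).$$
2. *If $\ell(\pi)\to0$ and $E_\pi[D^2]=o(\ell(\pi))$, then $\lambda(\pi)/\ell(\pi)\to1$. The loss of the randomization test is also $(1+o(1))\ell(\pi)$.*
3. *If $\ell^*\to0$, then $\lambda^*/\ell^*\to1$. Any minimizer of $\ell$, analyzed with the randomization test, then has loss $(1+o(1))\lambda^*$.*
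4. *$\ell$ is convex. A design $\pi$ minimizes it if and only if every assignment in its support minimizes*
$$s\mapsto D(s)+2\sum_{s'}\pi(s')k(q(s,s')).$$
*On the support of a minimizer, $D(s)\le2\ell^*$.*

*Proof.* See Appendix A.

Point 1 is a finite-sample result. It implies that exact inference is asymptotically free, meaning $\lambda^*\to0$, if and only if some design has both $E_\pi[D]\to0$ and $E_\pi[q^2]\to0$. In other words, there must be many nearly optimal assignments whose test statistics are nearly uncorrelated.

Point 2 gives the sharp constant. Its condition on $E_\pi[D^2]$ rules out designs whose loss comes from rare and very poor assignments. If in addition $E_\pi[q^4]=o(E_\pi[q^2])$, the loss is asymptotically equivalent to
$$E_\pi[D]+\frac{z^2}{2\nu},\qquad\text{where }\nu=\frac1{E_\pi[q^2]}.$$
One can think of $\nu$ as the degrees of freedom of the design. The higher-order terms of $k$ matter for other designs. For instance, at the 5% level, a design supported on $J$ assignments has $\ell\ge3.47/J$.

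Point 3 places no condition on the competing designs or tests. Because $\ell$ involves neither $\tau$ nor the scale of $\Omega$, the same design and test are asymptotically optimal at every fixed $\mu$. Point 4 gives a way to check whether a candidate design minimizes $\ell$.

## II. Applications

In this section, Assumption 1 holds with one observation per unit, which may be the unit's average outcome. The only control is the constant, $n$ is even, and $n\to\infty$ with $\alpha$ and $\mu$ fixed.

### A. When Is Pairing Optimal?

**Theorem 2.** *Suppose the units form $P=n/2$ pairs. Outcomes have variance 1, correlation $\rho=\rho_n\in[0,1)$ within pairs, and no correlation across pairs. Suppose that $n\rho/z^2\to x\in[0,\infty]$.*

1. *The paired design has $n\lambda(\pi)\to z^2$.*
2. *$n\lambda^*\to z^2-\frac{z^2}{2}(1-x)_+^2$.*
3. *If $x<1$, the limit in Point 2 is attained by the following design. Select $B=2\lfloor(1-x)P/4\rfloor$ pairs at random. Treat both units in a random half of those pairs, and neither unit in the other half. Treat one unit at random in each remaining pair.*

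*Proof.* See Appendix B.

Pairing is therefore asymptotically optimal among all designs if and only if $x\ge1$. With 40 units and a 5%-level test, the threshold $z^2/n$ is about 0.10. Below the threshold, it is optimal to break a share $(1-x)/2$ of the pairs, but this saves at most $z^2/2$ units.

In the paired design, $\phi^R$ is the usual sign-flip test of the difference in means, which does not involve $\rho$. At the 5% level, that test is thus asymptotically within two units of the best design and exact test tailored to the true $\rho$.

### B. Pairs or Larger Strata?

**Theorem 3.** *Suppose $\Omega=I+\Gamma$, where $\Gamma$ is the covariance matrix of $(\psi(x_1),\dots,\psi(x_n))$. The Gaussian process $\psi$ satisfies $\operatorname{Var}(\psi(x)-\psi(x'))\le A(x-x')^2$ for a constant $A$. The covariates satisfy $0\le x_1\le\dots\le x_n\le1$ and $\max_g(x_{g+1}-x_g)\to0$.*

1. *Fix an even $G$. Form strata of $G$ consecutive units, adding any leftover units to the last stratum. The balanced stratified design has*
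$$n\lambda(\pi)\to\frac{z^2}{2}\,\frac{G}{G-1}.$$
2. *$n\lambda^*\to z^2/2$.*

*Proof.* See Appendix B.

Here, strata of four are eventually more powerful than pairs, and no fixed $G$ is optimal. Theorems 2 and 3 give asymptotic answers to the exact-test version of the conjecture of de Chaisemartin and Ramirez-Cuellar (2024). Coarser strata can indeed be preferable. In these two models, however, no design gains as much as one extra pair at the 5% level.

### C. Spatially Correlated Outcomes

The stakes are larger when the correlation between neighbors extends beyond pairs and does not vanish.

**Theorem 4.** *Suppose $\Omega_{gh}=\rho^{|g-h|}$ for a fixed $\rho\in(0,1)$, and let $\bar\rho=4\rho/(1+\rho)^2$.*

1. *Every sequence of balanced stratified designs has $\liminf\lambda(\pi)\ge\bar\rho/4$.*
2. *$\sqrt n\,\lambda^*\to z\sqrt{2\bar\rho/3}$.*
3. *The limit in Point 2 is attained by the following design. Let $M=\lceil\sqrt{3\bar\rho n/(2z^2)}\,\rceil$. Draw $U$ uniformly from $\{0,\dots,M-1\}$, and put unit $g$ in block $\lfloor(g+U)/M\rfloor$. Alternate treatment and control within each block, and toss an independent fair coin to decide how each block starts.*

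*Proof.* See Appendix B.

This design lies between the systematic layouts defended by Student (1938) and randomized pairs. The draw of $U$ is part of the design, so the randomization test must redraw it.

Table 1 collects the three solutions.

**Table 1. Asymptotic number of units lost by the best exact 5%-level test**

| Outcomes | Pairs | Strata of four | Best design |
|---|---|---|---|
| Correlated within pairs (Theorem 2) | 3.84 | not derived | $3.84-1.92(1-x)_+^2$ |
| Smooth in a covariate (Theorem 3) | 3.84 | 2.56 | 1.92 |
| Autoregressive (Theorem 4) | at least $\bar\rho n/4$ | at least $\bar\rho n/4$ | $1.60\sqrt{\bar\rho n}$ |

In all three models, $\lambda^*\to0$. On a network, this can fail. Call a sequence of graphs on the units *separable* if the units can be partitioned into blocks of size $o(n)$, with $o(n)$ edges between blocks.

**Theorem 5.** *Suppose $\Omega^{-1}=I-\rho\mathcal A/\delta$, where $\mathcal A$ is the adjacency matrix of a $\delta$-regular graph, and $\delta$ and $\rho\in(0,1)$ are fixed.*

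1. *If the graphs are separable, then $\lambda^*\to0$.*
2. *If the graphs are bipartite and $\lambda^*\to0$, then they are separable.*

*Proof.* See Appendix B.

Planar graphs of bounded degree are separable, by the separator theorem of Lipton and Tarjan (1979). Bipartite expanders are not. On those graphs, requiring an exact test costs a fixed share of the information, whatever the design.

## III. Extension and Limitations

Appendix A uses the form of the treatment effect only through the vectors $\tau RCW$. Theorem 1 therefore continues to hold if $CW$ is replaced by any known vector $v(s)$, with $RCs$ replaced by $2Rv(s)$ in the definitions. This covers effects that are heterogeneous, or that spill over, according to a known pattern.

The analysis has four limitations. The tests are exact for the hypothesis of no effect, and we make no claim about the weaker hypothesis of a zero average effect. Optimality is relative to the Gaussian model and its covariance matrix. The sharp constants are asymptotic, and we do not quantify their accuracy at a given small $n$. Finally, minimizing $\ell$ is a convex program in $2^n$ variables, and we do not provide an efficient algorithm for general $\Omega$.

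## IV. Conclusion

When power is computed under a Gaussian model, the loss of a design analyzed with an exact test has two components. One is the information that its assignments give up, and the other reflects how much those assignments resemble each other. Minimizing their sum yields an asymptotically most powerful design whenever the minimum tends to zero. In the models we solve, pairing is optimal or nearly so when outcomes are correlated only within pairs or vary smoothly with one covariate. With autoregressive outcomes, alternating treatment within random blocks beats every balanced stratified design by a fixed share of the sample, and the test remains exact.

## References

Albers, W., P. J. Bickel, and W. R. van Zwet. 1976. "Asymptotic Expansions for the Power of Distribution Free Tests in the One-Sample Problem." *Annals of Statistics* 4.

Athey, S., and G. W. Imbens. 2017. "The Econometrics of Randomized Experiments." In *Handbook of Economic Field Experiments*, Vol. 1.

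Bai, Y. 2022. "Optimality of Matched-Pair Designs in Randomized Controlled Trials." *American Economic Review* 112.

Bai, Y., X. Huang, J. P. Romano, A. M. Shaikh, and M. Tabord-Meehan. 2025. "A New Design-Based Variance Estimator for Finely Stratified Experiments." arXiv:2503.10851.

Banerjee, A., S. Chassang, S. Montero, and E. Snowberg. 2020. "A Theory of Experimenters: Robustness, Randomization, and Balance." *American Economic Review* 110.

Bickel, P. J., and W. R. van Zwet. 1978. "Asymptotic Expansions for the Power of Distribution Free Tests in the Two-Sample Problem." *Annals of Statistics* 6.

de Chaisemartin, C., and J. Ramirez-Cuellar. 2024. "At What Level Should One Cluster Standard Errors in Paired and Small-Strata Experiments?" *American Economic Journal: Applied Economics* 16. arXiv:1906.00288.

Fogarty, C. B. 2018. "On Mitigating the Analytical Limitations of Finely Stratified Experiments." *Journal of the Royal Statistical Society B* 80.

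Harshaw, C., F. Sävje, D. A. Spielman, and P. Zhang. 2024. "Balancing Covariates in Randomized Experiments with the Gram–Schmidt Walk Design." *Journal of the American Statistical Association* 119.

Hodges, J. L., and E. L. Lehmann. 1970. "Deficiency." *Annals of Mathematical Statistics* 41.

Hoeffding, W. 1952. "The Large-Sample Power of Tests Based on Permutations of Observations." *Annals of Mathematical Statistics* 23.

Imai, K., G. King, and C. Nall. 2009. "The Essential Role of Pair Matching in Cluster-Randomized Experiments." *Statistical Science* 24.

Kallus, N. 2021. "On the Optimality of Randomization in Experimental Design: How to Randomize for Minimax Variance and Design-Based Inference." *Journal of the Royal Statistical Society B* 83.

Kasy, M. 2016. "Why Experimenters Might Not Always Want to Randomize, and What They Could Do Instead." *Political Analysis* 24.

Kim, Y., and I. Kim. 2026. "When Do Generalized Permutation Tests Achieve Optimal Power? A Dispersion Characterization." arXiv:2606.00578.

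Koning, N. W., and J. Hemerik. 2024. "More Efficient Exact Group Invariance Testing: Using a Representative Subgroup." *Biometrika* 111.

Krieger, A. M., D. Azriel, M. Sklar, and A. Kapelner. 2020. "Improving the Power of the Randomization Test." arXiv:2008.05980.

Lehmann, E. L., and C. Stein. 1949. "On the Theory of Some Non-Parametric Hypotheses." *Annals of Mathematical Statistics* 20.

Lipton, R. J., and R. E. Tarjan. 1979. "A Separator Theorem for Planar Graphs." *SIAM Journal on Applied Mathematics* 36.

Martin, D. C., P. Diehr, E. B. Perrin, and T. D. Koepsell. 1993. "The Effect of Matching on the Power of Randomized Community Intervention Studies." *Statistics in Medicine* 12.

Matthews, W. 2012. "A Linear Program for the Finite Block Length Converse of Polyanskiy–Poor–Verdú via Nonsignaling Codes." *IEEE Transactions on Information Theory* 58.

Nordin, M., and M. Schultzberg. 2022. "Properties of Restricted Randomization with Implications for Experimental Design." *Journal of Causal Inference* 10.

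Polyanskiy, Y. 2013. "Saddle Point in the Minimax Converse for Channel Coding." *IEEE Transactions on Information Theory* 59.

Student. 1938. "Comparison between Balanced and Random Arrangements of Field Plots." *Biometrika* 29.

---

# Appendix

## A. Proofs of Lemma 1 and Theorem 1

Let $Z$ be a standard normal vector of the same dimension as $RY$, and let $\xi\sim\mathcal N(0,1)$. In this appendix, $T_s$, $F$, $\hat t$ and $\phi^R$ are evaluated at $RY=Z$. The symbols $\mathbb E$ and $\mathbb P$ refer to $Z$ and $\xi$. Define
$$L(m,t)=e^{-m^2/2}\cosh(mt),\qquad c(t)=L(\mu,t),\qquad p(t)=\mathbb P(|\xi|>t),$$
$$a(t)=|p(t)-\alpha|,\qquad \Delta(t)=F(t)-p(t),\qquad \sigma^2=E_\pi[q^2],\qquad \kappa=\frac{\mu\Psi'(\mu)}{2}.$$
Direct calculations give $\kappa=c'(z)\varphi(z)>0$ and
$$\Psi(m)=\mathbb E[1\{|\xi|>z\}L(m,\xi)]=\alpha L(m,z)+\mathbb E(L(m,\xi)-L(m,z))_+.\tag{A.1}$$
Since $\Psi$ is even and analytic, uniformly over $x\in[0,1]$,
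$$\Psi(\mu)-\Psi(\mu\sqrt{1-x})=\kappa x+O(x^2).\tag{A.2}$$

### Auxiliary lemmas

**Lemma A.1.**

1. *The power of $\phi^R$ is $\beta^R=E_\pi\mathbb E[\phi^R L(\mu_s,T_s)]$.*
2. *For every integrable function $b=b(Z)\ge0$,*
$$\beta(\pi)\le\alpha\mathbb E[b]+E_\pi\mathbb E(L(\mu_s,T_s)-b)_+.$$
3. *For every constant $b$, $\mathbb E(L(m,\xi)-b)_+$ is nondecreasing in $m\ge0$.*

*Proof. Point 1.* Given $s$, $RY\sim\mathcal N(\pm\mu_se_s,I)$. Its density relative to that of $Z$ is $\exp(\pm\mu_sT_s-\mu_s^2/2)$. As $\phi^R$ is even in $Z$, this density can be replaced by its even part, $L(\mu_s,T_s)$.

*Point 2.* For a family of vectors $u=(u_s)$, let $L_s=e^{-|u_s|^2/2}\cosh(u_s^\top Z)$, where $Z$ is standard normal of the same dimension as the $u_s$. Let $V(u)$ be the maximum of $E_\pi\mathbb E[\phi(s,Z)L_s]$ over functions $0\le\phi\le1$ with $E_\pi[\phi(s,Z)]\le\alpha$ for all $Z$.

The maximization can be done separately for each $Z$, and the resulting value is a Lipschitz function of $(L_s)$. Hence $V(u)$ depends only on the Gram matrix of $u$. It does so continuously, since one can take the $u_s$ to be the columns of the square root of that matrix.

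Now take an exact test. Draw the sign of $\tau$ at random, and draw $\gamma\sim\mathcal N(0,wI)$. Given $s$ and that sign, $Y$ is Gaussian with mean $\pm|\tau|CW$ and variance $\Omega_w=\Omega+wXX^\top$. The test's power is at most its average rejection probability. That average is at most $V(u^w)$, where $u^w_s=|\tau|\Omega_w^{-1/2}CW$.

As $w\to\infty$, $\Omega_w^{-1}\to R^\top R$. Because $RC\mathbf 1=0$, the Gram matrix of $u^w$ tends to that of $(\mu_se_s)$. Therefore $\beta(\pi)\le V((\mu_se_s))$. The result follows from $\phi L\le\phi b+(L-b)_+$.

*Point 3.* Let $m<m'$, and let $\xi,\xi'$ be jointly Gaussian standard normals with correlation $m/m'$. Then $\mathbb E[L(m',\xi')\mid\xi]=L(m,\xi)$, and Jensen's inequality applies. **QED.**

**Lemma A.2.** *For every design, every $t\ge0$ and every $\epsilon>0$:*

1. *$\mathbb E[\Delta(z)^2]=4\varphi(z)^2E_\pi[k(q)]$.*
2. *$\mathbb E[\Delta(t)^2]\le\sigma^2p(t)$, and $\mathbb E[(\Delta(t)-\Delta(z))^2]\le\sigma^2a(t)$.*
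3. *$\mathbb P(|\Delta(t)|>\epsilon)\le2\exp(-\epsilon^4/(32\sigma))$.*

*Proof.* For a bounded even function $f$, let $\bar f(Z)=E_\pi[f(T_s)]$. The odd Hermite coefficients of $f$ vanish, so Mehler's formula gives
$$\operatorname{Var}(\bar f)=\sum_{j=2,4,\dots}\frac{(\mathbb E[f(\xi)H_j(\xi)])^2}{j!}E_\pi[q^j]\le\sigma^2\operatorname{Var}(f(\xi)).$$
For even $j\ge2$, $\mathbb E[1\{|\xi|>z\}H_j(\xi)]=2\varphi(z)H_{j-1}(z)$. The equality above then gives Point 1. The inequality gives Point 2, on taking $f(x)=1\{|x|>t\}$ and $f(x)=1\{|x|>t\}-1\{|x|>z\}$.

For Point 3, the matrix $S=E_\pi[e_se_s^\top]$ has Frobenius norm $\sigma$. Hence, for every vector $v$,
$$E_\pi|e_s^\top v|\le(v^\top Sv)^{1/2}\le\sqrt\sigma\,|v|.$$
Bound $1\{|x|>t\}$ from above and below by even functions $f^+$ and $f^-$, linear in $|x|$ over an interval of length $\epsilon/2$ adjacent to $t$, and constant elsewhere. They are $(2/\epsilon)$-Lipschitz, and their Gaussian means are within $\epsilon/2$ of $p(t)$. By the previous display, $\bar f^\pm$ are $(2\sqrt\sigma/\epsilon)$-Lipschitz in $Z$.

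By Gaussian concentration, a $K$-Lipschitz function of $Z$ exceeds its mean by $x$ with probability at most $\exp(-x^2/(2K^2))$. Apply this to $\bar f^+$ and $-\bar f^-$, with $x=\epsilon/2$. **QED.**

Let $\tilde\beta=E_\pi\mathbb E[\phi^Rc(T_s)]$. This is the power the randomization test would have if every assignment had information $\mathcal I^*$. Since $c$ is even and increasing on $[0,\infty)$, the definition of $\phi^R$ gives
$$\tilde\beta=\alpha\mathbb E[c(\hat t)]+E_\pi\mathbb E(c(T_s)-c(\hat t))_+.\tag{A.3}$$

**Lemma A.3.**

1. *For every design,*
$$\Psi(\mu)-\tilde\beta=\int_0^z\mathbb E(\alpha-F(t))_+\,c'(t)\,dt+\int_z^\infty\mathbb E(F(t)-\alpha)_+\,c'(t)\,dt.$$
2. *If $\sigma\to0$, then $\Psi(\mu)-\tilde\beta=(1+o(1))\kappa E_\pi[k(q)]$.*

*Proof. Point 1.* Let
$$\mathcal H(t)=\alpha c(t)+E_\pi(c(T_s)-c(t))_+=\alpha c(t)+\int_t^\infty F(x)c'(x)\,dx.$$
By (A.1) and (A.3), $\Psi(\mu)=\mathbb E[\mathcal H(z)]$ and $\tilde\beta=\mathbb E[\mathcal H(\hat t)]$. Moreover,
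$$\mathcal H(z)-\mathcal H(\hat t)=\int_z^{\hat t}(F(t)-\alpha)c'(t)\,dt.$$
The result follows because $F(t)>\alpha$ if and only if $t<\hat t$.

*Point 2.* Let $\varsigma_t$ be the sign of $t-z$. Both integrands in Point 1 are equal to $\mathbb E(\varsigma_t\Delta(t)-a(t))_+\,c'(t)$. Fix $\theta\in(0,1/2)$ with $\theta^2<z$, and let $a_0=\min\{a(z-\theta^2),a(z+\theta^2)\}>0$.

First, consider $|t-z|>\theta^2$, where $a(t)\ge a_0$. By the Cauchy–Schwarz inequality and Lemma A.2,
$$\mathbb E(\varsigma_t\Delta(t)-a(t))_+\le\sigma\sqrt{2p(t)}\,\exp\big(-a_0^4/(64\sigma)\big).$$
As $\int_0^\infty\sqrt{p(t)}\,c'(t)\,dt<\infty$, this region contributes $o(\sigma^2)$.

Next, consider $|t-z|\le\theta^2$. For real $x,r$ and $a>0$, the inequality $(|r|-\theta a)_+\le r^2/(4\theta a)$ gives
$$(x-(1+\theta)a)_+-\frac{r^2}{4\theta a}\le(x+r-a)_+\le(x-(1-\theta)a)_++\frac{r^2}{4\theta a}.$$
Take $x=\varsigma_t\Delta(z)$, $r=\varsigma_t(\Delta(t)-\Delta(z))$ and $a=a(t)$. By Lemma A.2, $\mathbb E[r^2]/a(t)\le\sigma^2$. The terms in $r^2$ therefore integrate to $O(\theta\sigma^2)$.

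In the remaining terms, change variables from $t$ to $a(t)$ on each side of $z$. The factor $c'(t)/(2\varphi(t))$ that appears is $1+O(\theta)$ times its value at $z$. Also,
$$\int_0^\infty\Big[(\Delta(z)-(1\pm\theta)a)_++(-\Delta(z)-(1\pm\theta)a)_+\Big]da=\frac{\Delta(z)^2}{2(1\pm\theta)}.$$
The part of this integral over $a>a_0$ is at most $1\{|\Delta(z)|>a_0/2\}$. Its expectation is $o(\sigma^2)$, by Lemma A.2. Since $\mathbb E[\Delta(z)^2]\le\sigma^2$, we obtain
$$\Psi(\mu)-\tilde\beta=\frac{c'(z)}{4\varphi(z)}\mathbb E[\Delta(z)^2]+O(\theta\sigma^2)+o(\sigma^2).$$
The first term is $\kappa E_\pi[k(q)]$, by Lemma A.2. The result follows because $\theta$ can be arbitrarily small and $E_\pi[k(q)]\ge z^2\sigma^2/2$. **QED.**

Let $h(m)=\mathbb E(L(m,\xi)-c(z))_+$.

**Lemma A.4.**

1. *If $\sigma\to0$, then $\tilde\beta-\beta^R=\kappa E_\pi[D]+O(E_\pi[D^2])+o(E_\pi[D])$.*
2. *For every $\epsilon\in(0,1)$, there is $\eta\in(0,1/2)$, depending only on $\epsilon$, $\alpha$ and $\mu$, such that*
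$$h(\mu)-h(\mu\sqrt{1-x})\ge(1-\epsilon)\kappa\min(x,2\eta)\quad\text{for all }x\in[0,1].\tag{A.4}$$
*Moreover, if $\sigma\to0$, then eventually*
$$\tilde\beta-\beta(\pi)\ge(1-\epsilon)\kappa E_\pi[\min(D,\eta)].$$

*Proof.* Suppose $\sigma\to0$. By Lemma A.2, $F(t)\to p(t)$ in probability for every $t$, so $\hat t\to z$ in probability. We also have $\alpha c(\hat t)\le E_\pi[c(T_s)]$, whose second moment is at most $\mathbb E[c(\xi)^2]$. By uniform integrability,
$$\mathbb E|c(\hat t)-c(z)|\to0.\tag{A.5}$$

Let $\dot L=\partial L/\partial m$. Its Gaussian second moment is bounded over $m\in[0,\mu]$. By (A.1) and the Cauchy–Schwarz inequality, there is a constant $K$ such that for all such $m$ and every random variable $\chi\in[0,1]$,
$$\big|\mathbb E[\chi\dot L(m,T_s)]-\Psi'(m)\big|\le K\big(\mathbb E\big|\chi-1\{|T_s|>z\}\big|\big)^{1/2}.\tag{A.6}$$

*Point 1.* For every $w>0$, $\phi^R$ differs from $1\{|T_s|>z\}$ with probability at most
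$$\mathbb P\big(\big||\xi|-z\big|\le w\big)+\mathbb P(|\hat t-z|>w).$$
With $\chi=\phi^R$, the right-hand side of (A.6) thus tends to zero uniformly in $s$. Integrate over $m\in[\mu_s,\mu]$, an interval of length at most $\mu D(s)$. This gives
$$\tilde\beta-\beta^R=E_\pi[\Psi(\mu)-\Psi(\mu_s)]+o(E_\pi[D]),$$
and (A.2) completes the argument.

*Point 2.* Let $h_s(m)=\mathbb E(L(m,T_s)-c(\hat t))_+$. Lemma A.1 with $b=c(\hat t)$, together with (A.3), gives
$$\tilde\beta-\beta(\pi)\ge E_\pi[h_s(\mu)-h_s(\mu_s)].\tag{A.7}$$
Moreover,
$$h_s(\mu)-h_s(\mu_s)=\int_{\mu_s}^{\mu}\mathbb E\big[1\{L(m,T_s)>c(\hat t)\}\,\dot L(m,T_s)\big]dm.$$

Fix $w\in(0,z)$. If $\eta$ is small enough, then $L(m,z-w)<c(t)<L(m,z+w)$ whenever $m\in[\mu\sqrt{1-2\eta},\mu]$ and $|t-z|\le\eta$. For such $m$, the indicator in the integral differs from $1\{|T_s|>z\}$ with probability at most
$$\mathbb P\big(\big||\xi|-z\big|\le w\big)+\mathbb P(|\hat t-z|>\eta).$$
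By (A.6) and the continuity of $\Psi'$, we can choose $w$ and then $\eta$ so that the integrand is eventually at least $(1-\epsilon)\Psi'(\mu)$, for all $s$ and all such $m$. Since $\mu-\mu_s\ge\mu D(s)/2$,
$$h_s(\mu)-h_s(\mu_s)\ge(1-\epsilon)\kappa D(s)\quad\text{if }D(s)\le2\eta.$$

The same argument with $z$ in place of $\hat t$ does not use $\sigma\to0$, and proves (A.4) for $x\le2\eta$. For larger $x$, (A.4) follows because $h$ is nondecreasing.

Finally, if $D(s)>2\eta$, then by (A.4),
$$h_s(\mu)-h_s(\mu_s)\ge2(1-\epsilon)\kappa\eta-2\mathbb E|c(\hat t)-c(z)|.$$
By (A.5), this is eventually at least $(1-\epsilon)\kappa\eta$. Substituting the two cases into (A.7) proves the result. **QED.**

**Lemma A.5.** *If $\lambda(\pi)\to0$, then $\ell(\pi)\to0$.*

*Proof.* Lemma A.1 with $b=c(z)$, together with (A.1), gives
$$\Psi(\mu)-\beta(\pi)\ge E_\pi[h(\mu)-h(\mu_s)].$$
By (A.4), $E_\pi[D]\to0$. The functions $h_s$ are Lipschitz on $[0,\mu]$ with a constant depending only on $\mu$. Hence (A.7) gives $\tilde\beta\ge\beta(\pi)-O(E_\pi[D])$. As $\tilde\beta\le\Psi(\mu)$ by Lemma A.3, $\Psi(\mu)-\tilde\beta\to0$.

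Fix $t>z$. Because $F$ is nonincreasing, Point 1 of Lemma A.3 implies
$$(c(t)-c(z))\,\mathbb E(F(t)-\alpha)_+\le\Psi(\mu)-\tilde\beta\to0.$$
Since $\mathbb E[\Delta(z)]=0$ and $F(z)\ge F(t)$,
$$\mathbb E|\Delta(z)|=2\mathbb E(F(z)-\alpha)_+\le2\mathbb E(F(t)-\alpha)_++2a(t).$$
Taking the upper limit and then letting $t\downarrow z$ shows that $\mathbb E|\Delta(z)|\to0$. As $|\Delta(z)|\le1$, Point 1 of Lemma A.2 gives $E_\pi[k(q)]\to0$. **QED.**

### Proof of Lemma 1

*Point 1.* Let $\phi_1$ and $\phi_2$ be exact tests for $\pi_1$ and $\pi_2$, and let $\pi=\theta\pi_1+(1-\theta)\pi_2$. On the support of $\pi$, set
$$\phi(s,y)=\frac{\theta\pi_1(s)\phi_1(s,y)+(1-\theta)\pi_2(s)\phi_2(s,y)}{\pi(s)}.$$
This test is exact for $\pi$. At every $(\gamma,\tau)$, its rejection probability is the same mixture of those of $\phi_1$ and $\phi_2$.

*Point 2.* Apply Lemma A.1 with $b=L(m,z)$. If $\mu_s\le m$, then $\mathbb E(L(\mu_s,\xi)-b)_+\le\Psi(m)-\alpha b$, by monotonicity and (A.1). Otherwise, that expectation is at most 1. This gives the first inequality, and $m=\mu$ gives $\beta(\pi)\le\Psi(\mu)$. The test $\phi\equiv\alpha$ shows that $\beta(\pi)\ge\alpha$. **QED.**

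### Proof of Theorem 1

Let $\ell_\eta(\pi)=E_\pi[\min(D,\eta)]+E_\pi[k(q)]$. Suppose $\ell(\pi)\to0$, so that $\sigma\to0$ by (1). Lemmas A.3 and A.4 give
$$\Psi(\mu)-\beta^R=(1+o(1))\kappa\ell(\pi)+O(E_\pi[D^2]).\tag{A.8}$$
For each $\epsilon$ and the corresponding $\eta$, they also give, eventually,
$$\Psi(\mu)-\beta(\pi)\ge(1-\epsilon)\kappa\ell_\eta(\pi).\tag{A.9}$$
Since $\beta^R\le\beta(\pi)\le\Psi(\mu)$, both powers tend to $\Psi(\mu)$. By (A.2), the left-hand sides of (A.8) and (A.9) are then $(1+o(1))\kappa$ times the corresponding losses.

*Point 1.* If no $K_2$ existed, there would be a sequence with $\lambda(\pi)/\ell(\pi)\to\infty$. As $\lambda\le1$, this requires $\ell(\pi)\to0$. But (A.8) and $D^2\le D$ then give $\lambda(\pi)=O(\ell(\pi))$, a contradiction.

If no $K_1$ existed, there would be a sequence with $\lambda(\pi)/\ell(\pi)\to0$. As $\ell\le1+k(1)$, this requires $\lambda(\pi)\to0$, so $\ell(\pi)\to0$ by Lemma A.5. Since $\ell_\eta\ge\eta\ell$, this contradicts (A.9).

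*Point 2.* Both losses are at most $(1+o(1))\ell(\pi)$, by (A.8). Since $\min(D,\eta)\ge D-D^2/\eta$, we have $\ell_\eta(\pi)\ge(1-o(1))\ell(\pi)$. The matching lower bound follows from (A.9), because $\epsilon$ is arbitrary.

*Point 4.* The matrix with entries $k(q(s,s'))$ is a multiple of a covariance matrix, so $\ell$ is a convex quadratic function of $\pi$. The function in the statement is its gradient, and the stated condition is the first-order condition for a minimum on the simplex. On the support of a minimizer, the gradient equals its $\pi$-average, which is
$$E_\pi[D]+2E_\pi[k(q)]\le2\ell^*.$$
As $k\ge0$, it follows that $D(s)\le2\ell^*$ there.

*Point 3.* By Point 4, a minimizer of $\ell$ has $E_\pi[D^2]\le4(\ell^*)^2$. By Point 2, its randomization test has loss $(1+o(1))\ell^*$. Hence $\lambda^*\le(1+o(1))\ell^*$.

For the converse, fix $\epsilon$ and the corresponding $\eta$. The argument for Point 4 also applies to $\ell_\eta$. On the support of a minimizer of $\ell_\eta$, it gives
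$$\min(D,\eta)\le2\min_\pi\ell_\eta(\pi)\le2\ell^*.$$
Eventually $2\ell^*<\eta$, so the truncation does not bind on that support, and $\min_\pi\ell_\eta(\pi)=\ell^*$.

Now choose designs with $\lambda(\pi)\le\lambda^*+(\ell^*)^2$. Their loss tends to zero, so Lemma A.5 and (A.9) apply. They give $\lambda(\pi)\ge(1-\epsilon-o(1))\ell^*$. Since $\epsilon$ is arbitrary, $\lambda^*/\ell^*\to1$. **QED.**

## B. Proofs of the Results in Section II

In Section II,
$$Q=\Omega^{-1}-\frac{\Omega^{-1}\mathbf 1\mathbf 1^\top\Omega^{-1}}{\mathbf 1^\top\Omega^{-1}\mathbf 1}.$$
Up to an isometry, the $e_s$ are unit vectors orthogonal to $\mathbf 1$, with $e_s=Q^{1/2}s/\sqrt{\mathcal I(s)}$ when $\mathcal I(s)>0$. Rescaling $Q$ leaves $D$ and $q$ unchanged, so we rescale it when convenient. Let
$$d(s)=1-\frac{s^\top Qs}{n},\qquad q_0=\frac{s^\top s'}{n}.$$
As the two draws are independent,
$$E_\pi[q_0^2]=\frac1{n^2}\sum_{g,h}(E_\pi[s_gs_h])^2.\tag{B.1}$$

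An *$M$-flip design* starts from a fixed assignment and a partition into blocks of at most $M$ units, and multiplies each block by an independent fair sign. Balanced stratified designs are mixtures of 2-flip designs.

**Lemma B.1.**

1. *If $Q\preceq I$, then $D\le d$ and $|q-q_0|\le2(d(s)+d(s'))$.*
2. *If $\pi$ is a mixture of $M$-flip designs, then $E_\pi[(v^\top s)^4]\le3M^2|v|^4$ for every vector $v$.*
3. *Suppose the conditions of Points 1 and 2 hold, $M=o(n)$, and $d=O(M/n)$ uniformly on the support of $\pi$. Then*
$$\ell(\pi)=E_\pi[D]+\frac{z^2}{2}E_\pi[q_0^2]+o(M/n),\qquad E_\pi[D^2]=o(M/n).$$

*Proof. Point 1.* The first claim holds because $\mathcal I^*\le n$. For the second, write $d=d(s)$ and $d'=d(s')$. Then
$$q_0=q\sqrt{(1-d)(1-d')}+s^\top(I-Q)s'/n.$$
The square root lies in $[1-d-d',1]$. The last term is at most $\sqrt{dd'}$ in absolute value, by the Cauchy–Schwarz inequality.

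*Point 2.* In an $M$-flip design, $v^\top s$ is a weighted sum of independent signs, and its squared weights sum to at most $M|v|^2$. The fourth moment of such a sum is at most three times its squared variance.

*Point 3.* Point 2 with $v=s'$ gives $E_\pi[q_0^4]\le3M^2/n^2$. By Point 1, $q-q_0=O(M/n)$. Therefore $E_\pi[q^4]=O(M^2/n^2)$ and $E_\pi[q^2]=E_\pi[q_0^2]+O((M/n)^{3/2})$. The result follows from (1) and $D\le d$. **QED.**

Each time we use Point 3, $\ell(\pi)$ turns out to be of exact order $M/n$. Point 2 of Theorem 1 then gives $\lambda(\pi)/\ell(\pi)\to1$, and Point 3 of Theorem 1 gives $\lambda^*/\ell^*\to1$. To obtain the limits in Theorems 2 to 4, it is thus enough to compute $\ell(\pi)$ and $\ell^*$.

### Proof of Theorem 2

Let $\Pi_-$ project on the $P$-dimensional space of within-pair contrasts. Let $\Pi_+$ project on the $(P-1)$-dimensional space of vectors that are constant within pairs and orthogonal to $\mathbf 1$. After multiplication by $1-\rho$,
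$$Q=\Pi_-+\frac{1-\rho}{1+\rho}\Pi_+,\qquad \mathcal I^*=n.$$

*Point 1.* The paired design has $d=0$ and $E_\pi[q_0^2]=1/P$. By Lemma B.1, $n\ell(\pi)\to z^2$.

*Lower bound in Point 2.* Let $b(s)=|\Pi_+e_s|^2$. Then
$$n\ge|\Pi_-s|^2+|\Pi_+s|^2=\mathcal I(s)\Big(1+\frac{2\rho}{1-\rho}b(s)\Big).$$
It follows that
$$D(s)\ge\frac{2\rho\, b(s)}{1-\rho+2\rho\, b(s)}\ge\frac{2\rho}{1+\rho}b(s).$$

Take any design, and let $f=E_\pi[b(s)]$. The matrix $S=E_\pi[e_se_s^\top]$ has two diagonal blocks of dimension at most $P$, with traces $1-f$ and $f$. Hence
$$E_\pi[q^2]=\|S\|_F^2\ge\frac{(1-f)^2+f^2}{P}.$$
By (1),
$$n\ell^*\ge\min_{f\in[0,1]}\Big\{\frac{2n\rho}{1+\rho}f+z^2\big[(1-f)^2+f^2\big]\Big\}\to z^2-\frac{z^2}{2}(1-x)_+^2.$$
If $x\ge1$, the paired design attains this bound.

*Point 3.* Let $x<1$, so that $\rho=O(1/n)$. The design can be implemented by grouping the selected pairs two by two at random, and treating one pair in each group. It is therefore a mixture of 4-flip designs. On its support,
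$$D=d=\frac BP\,\frac{2\rho}{1+\rho}=O(1/n).$$
By symmetry,
$$E_\pi[ss^\top]=\frac{2(P-B)}{P}\Pi_-+\frac{2B}{P-1}\Pi_+.$$
Since $B/P\to f=(1-x)/2$, Equation (B.1) and Lemma B.1 give
$$n\ell(\pi)\to z^2\big[2xf+(1-f)^2+f^2\big]=z^2-\frac{z^2}{2}(1-x)^2.$$
This also completes the proof of Point 2. **QED.**

### Proof of Theorem 3

*Point 1.* Here $Q\preceq I$. If $s^\top\mathbf 1=0$, then
$$\mathcal I(s)=\max_{v:\,v^\top\mathbf 1=0}\{2v^\top s-v^\top\Omega v\}\ge n-s^\top\Gamma s,$$
by taking $v=s$. Thus $nd(s)\le s^\top\Gamma s$.

Let $w_j$ be the range of the covariate in stratum $j$, so that $\sum_jw_j\le1$ and $\max_jw_j\to0$. Represent the design as a mixture of pairings within strata, each with fewer than $G$ pairs per stratum. Given the pairing, $\sum_gs_g\psi(x_g)$ is a sum of within-pair differences of $\psi$, multiplied by independent signs. A difference in stratum $j$ has variance at most $Aw_j^2$. By the triangle inequality, and then by averaging over the signs,
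$$s^\top\Gamma s\le AG^2,\qquad E_\pi[s^\top\Gamma s]\le AG\sum_jw_j^2\to0.$$
Therefore $d=O(1/n)$ on the support, and $nE_\pi[D]\to0$.

Two distinct units in a stratum of size $G$ have $E_\pi[s_gs_h]=-1/(G-1)$. By (B.1), $nE_\pi[q_0^2]\to G/(G-1)$. Lemma B.1 gives the result.

*Point 2.* For every design, $S=E_\pi[e_se_s^\top]$ has trace 1 and rank less than $n$, so $E_\pi[q^2]\ge1/n$. By (1), $n\ell^*\ge z^2/2$. Point 1, with $G$ arbitrarily large, gives the matching upper limit. **QED.**

### Proof of Theorem 4

For every vector $v$,
$$(1-\rho^2)v^\top\Omega^{-1}v=(1+\rho)^2|v|^2-\rho\sum_{g<n}(v_g+v_{g+1})^2-\rho(1+\rho)(v_1^2+v_n^2).$$
After multiplication by $(1-\rho)/(1+\rho)$, we therefore have $Q\preceq I$.

Let $r(s)$ be the number of indices $g<n$ with $s_g=s_{g+1}$. Then $|\mathbf 1^\top s|\le r(s)+1$. The entries of $\Omega^{-1}\mathbf 1$ equal $(1-\rho)/(1+\rho)$, except the first and last, which equal $1/(1+\rho)$. Hence, for a constant $K$ depending only on $\rho$,
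$$\bar\rho\,r(s)\le nd(s)\le\bar\rho\,r(s)+K\Big(1+\frac{r(s)^2}{n}\Big).\tag{B.2}$$
The alternating assignment has $r=0$, so $\mathcal I^*=n-O(1)$. It follows that $D=d+O(1/n)$, uniformly in $s$.

*Point 1.* Represent the design as a mixture of pairings, and condition on the pairing. At most $n/2$ of the $n-1$ adjacent couples of units are paired together. Each other adjacent couple has equal treatments with probability $1/2$. Thus $r(s)$ has conditional mean at least $(n-2)/4$.

Flipping one pair changes $r(s)$ by at most 4, so its conditional variance is $O(n)$, by the Efron–Stein inequality. By (B.2) and Chebyshev's inequality, $\pi(D<\bar\rho/4-\epsilon)\to0$ for every $\epsilon>0$. Point 2 of Lemma 1, with $m=\mu\sqrt{1-\bar\rho/4+\epsilon}$, gives the result.

*Point 3.* The design is a mixture of $M$-flip designs, with $r(s)\le n/M+1$ and $E_\pi[r(s)]=(n-1)/(2M)$. Since $M$ is of order $\sqrt n$, (B.2) gives $d=O(M/n)$ and $E_\pi[D]=(1+o(1))\bar\rho/(2M)$.

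Units $g$ and $h$ share a block with probability $(1-|g-h|/M)_+$, and this probability equals $|E_\pi[s_gs_h]|$. By (B.1), $E_\pi[q_0^2]=(1+o(1))2M/(3n)$. Lemma B.1 then gives
$$\ell(\pi)=(1+o(1))\Big(\frac{\bar\rho}{2M}+\frac{z^2M}{3n}\Big)=(1+o(1))\,z\sqrt{\frac{2\bar\rho}{3n}}.$$

*Point 2.* It remains to bound $\ell^*$ from below. Let $\pi$ minimize $\ell$. By the previous display and Point 4 of Theorem 1, $d=O(n^{-1/2})$ uniformly on its support. Hence $q-q_0=O(n^{-1/2})$, and $m=E_\pi[r(s)]=O(\sqrt n)$.

Let $\tilde s_g=(-1)^gs_g$, and let $\Lambda_g\in[0,m]$ be the expected number of indices $j<g$ with $s_j=s_{j+1}$. The sequence $\tilde s$ changes sign exactly at such indices, so
$$E_\pi[\tilde s_g\tilde s_h]\ge1-2|\Lambda_g-\Lambda_h|.$$
With $\omega(t)=(1-2|t|)_+^2$, Equation (B.1) gives
$$E_\pi[q_0^2]\ge\frac1{n^2}\sum_{g,h}\omega(\Lambda_g-\Lambda_h).$$

The function $\omega$ has integral $1/3$. It is the square of a triangular function, so its Fourier transform is nonnegative. Its periodization with period $m+1$ agrees with $\omega$ on $[-m,m]$. That periodization has summable nonnegative Fourier coefficients $\hat\omega_j$, with $\hat\omega_0=1/(3(m+1))$. Therefore
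$$\frac1{n^2}\sum_{g,h}\omega(\Lambda_g-\Lambda_h)=\sum_{j\in\mathbb Z}\hat\omega_j\Big|\frac1n\sum_g\zeta_j(\Lambda_g)\Big|^2\ge\frac1{3(m+1)},$$
where $\zeta_j$ is the $j$th complex exponential of period $m+1$.

In particular, $E_\pi[q_0^2]$ is at least of order $n^{-1/2}$, so $E_\pi[q^2]=(1+o(1))E_\pi[q_0^2]$. By (1) and (B.2),
$$\ell^*\ge\frac{\bar\rho(m+1)}{n}+(1-o(1))\frac{z^2}{6(m+1)}-O(1/n)\ge(1-o(1))\,z\sqrt{\frac{2\bar\rho}{3n}}.$$
The last step uses the inequality of arithmetic and geometric means. **QED.**

### Proof of Theorem 5

Because the graph is regular, $Q=\Omega^{-1}-(1-\rho)\mathbf 1\mathbf 1^\top/n$. Thus $Q\preceq(1+\rho)I$. Averaging $\mathcal I(s)$ over all assignments gives $\mathcal I^*\ge\operatorname{tr}(Q)\ge n-1$.

*Point 1.* Take a partition into blocks of at most $M=o(n)$ units, with $o(n)$ edges between blocks. Let $\pi$ be the $M$-flip design that starts from a maximizer $s^*$ of $\mathcal I$.

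Flipping blocks affects only the edges between blocks, so $s^\top\Omega^{-1}s\ge\mathcal I^*-o(n)$ on the support. Also, $E_\pi[(\mathbf 1^\top s)^2]\le Mn$. Hence $E_\pi[D]\to0$.

Point 2 of Lemma B.1, with $v=Qs'$, shows that $s^\top Qs'/n\to0$ in probability. Therefore $q\to0$ in probability, and $\ell(\pi)\to0$. Point 1 of Theorem 1 gives $\lambda^*\to0$.

*Point 2.* Let $\chi\in\{-1,1\}^n$ indicate the two sides of the graph, and let $r(s)$ be the number of edges whose endpoints have the same treatment. Then $s^\top\mathcal As=4r(s)-n\delta$, and $\mathbf 1^\top\chi=0$. After dividing $Q$ by $1+\rho$, we have $\mathcal I^*=\mathcal I(\chi)=n$ and
$$D(s)=d(s)\ge\frac{4\rho\,r(s)}{\delta(1+\rho)n}.$$
By Point 1 of Theorem 1, there are designs with $\ell(\pi)\to0$. They satisfy $E_\pi[r(s)]=o(n)$. By Point 1 of Lemma B.1, they also satisfy $E_\pi[q_0^2]\to0$.

Draw $m$ independent assignments from $\pi$. Put units $g$ and $h$ in the same block if $\chi_gs_g=\chi_hs_h$ in all $m$ draws. An edge lies between blocks only if its endpoints have the same treatment in some draw. The expected number of such edges is thus at most $mE_\pi[r(s)]$.

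Let $n_b$ denote the block sizes. The expectation of $\sum_b(n_b/n)^2$ is
$$\frac1{n^2}\sum_{g,h}\Big(\frac{1+\chi_g\chi_hE_\pi[s_gs_h]}{2}\Big)^m.$$
By (B.1), this tends to $2^{-m}$ for each fixed $m$.

Now let $m\to\infty$ slowly enough. Then $\sum_b(n_b/n)^2$, plus the number of edges between blocks divided by $n$, has an expectation that tends to zero. Some realization of the draws therefore gives blocks of size $o(n)$, with $o(n)$ edges between them. **QED.**
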